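# Asymptotic Normality of Least Squares without Convergence of the Design Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper establishes asymptotic normality of least squares with $K$ regressors without requiring the sample design matrix to converge, or even to be invertible. Matrix convergence is replaced by two scalar conditions, which are necessary even in the normal linear model. The resulting theorem contains that of Hansen (2016). For an arbitrary sieve, we give a necessary and sufficient moment condition for the two conditions to hold at all but a vanishing fraction of evaluation points. For regressors of the usual size it reduces to $K/n\to0$, whatever the number of moments beyond two. At such points there is no trade-off between moments and regressors. For power series we reach the optimal range $K/n\to0$ at every interior point. This includes a normal regressor, for which the existing theory requires $K=O(\log n)$.

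## 1 Introduction

This paper asks how many regressors are compatible with conventional inference, based on least squares and the Eicker–White standard error.

Hansen (2016) gives an answer covering both parametric and series regression. If the orthonormalized regressor vector has $L^q$ norm at most $\zeta_K$, with $q\ge4$, he requires
$$n^{-1}\zeta_K^{2q/(q-2)}(\log 2K)^{(q-4)/(q-2)}\to0. \tag{1}$$
This makes the design matrix converge in spectral norm. We show that inference needs much less.

Our first result replaces matrix convergence by conditions on one variance ratio and one weighted average of leverages. It contains Hansen's Theorems 6–8, and neither condition can be weakened.

Our second result concerns an arbitrary sieve. Let $\kappa_i$ be the squared length of the orthonormalized regressor. The two conditions hold at most evaluation points if and only if
$$K^{-1}\mathbb E\big[\kappa_i1(\kappa_i>\epsilon n)\big]\to0\quad\text{for every }\epsilon>0. \tag{2}$$
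When $\zeta_K=O(\sqrt K)$ for some $q>2$, this is simply $K=o(n)$. In comparison, (1) requires $K=o(\sqrt n)$ when $q=4$ and does not cover $q<4$. With undersmoothing, (2) gives valid inference on the regression function at most points. With a lower eigenvalue bound, it gives valid inference on the linear projection under arbitrary misspecification.

Our third result shows that power series regression permits $K=o(n)$ at every interior point. The existing theory requires $K^2\log K=o(n)$ for a uniform regressor and $K=O(\log n)$ for a normal one.

The distribution theory of series regression is developed in Newey (1997), Belloni et al. (2015), Chen and Christensen (2015), Hansen (2016) and Cattaneo, Farrell and Feng (2020). All use matrix convergence. Cattaneo, Jansson and Newey (2018) allow $K$ proportional to $n$, for a few coefficients in an approximately linear model with many controls. Under misspecification a contrast can have bias of order $K/n$ (Mammen, 1993). Bias-corrected estimators reach $K=o(n^{2/3})$ up to logarithms (Chang, Kuchibhotla and Rinaldo, 2023) and $K\log^2n=o(n)$ under fourth moments (Chang and Kuchibhotla, 2026). Those results cover every contrast. Our Theorem 6 covers most contrasts, but needs no correction, no logarithm and no fourth moment.

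Several ideas are borrowed. The role of leverage goes back to Eicker (1963), Huber (1973) and Chesher and Jewitt (1987), and Lemma 2 adapts their arguments. Exchangeability of leverages is used by Forster and Warmuth (2002) and Mourtada (2022). Simon (2009) combines a one-sided bound with a trace identity to study Christoffel functions. Our converse to (2) uses a resolvent identity from proofs of the Marchenko–Pastur law, as in Yaskov (2016). Sources for the polynomial results are discussed in Section 6.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_q$ is the $L^q$ norm, and $c,C$ are positive constants. We write "wpa1" for "with probability approaching one".

## 2 Least Squares Regression

The observations $(y_i,z_i)$, $i\le n$, are iid with $\mathbb Ey_i^2<\infty$ and $z_i\sim F$. Their law may depend on $n$. Set $g(z)=\mathbb E(y_i\mid z_i=z)$, $e_i=y_i-g(z_i)$ and $\sigma_i^2=\mathbb E(e_i^2\mid z_i)$. The regressors are $x_i=x(z_i)\in\mathbb R^K$, with $Q=\mathbb Ex_ix_i'$ finite and nonsingular. Define
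$$\beta_K=Q^{-1}\mathbb Ex_iy_i,\qquad r(z)=g(z)-x(z)'\beta_K,\qquad \kappa(z)=x(z)'Q^{-1}x(z).$$
Write $r_i=r(z_i)$, $\kappa_i=\kappa(z_i)$, $\delta_K=\|r_i\|_2$ and $u_i=e_i+r_i$. Note that $\mathbb E\kappa_i=K$.

The parameter is $\theta_K=a'\beta_K$, where $a\neq0$ may depend on $n$. Evaluation at $z$ corresponds to $a=x(z)$. Let $X$ be the $n\times K$ regressor matrix, $P$ the projection on its column space, $h_i=P_{ii}$ and $\hat e=(I-P)y$. Set
$$v=\sup\{(a'b)^2:\|Xb\|\le1\},$$
which equals $a'(X'X)^{-1}a$ when the inverse exists. If $v<\infty$, the column space contains a unique $w$ with $X'w=a$, and $v=\|w\|^2$. The least squares estimator, its asymptotic variance, and the Eicker–White variance estimator are
$$\hat\theta=w'y,\qquad V=\mathbb E(a'Q^{-1}x_iu_i)^2,\qquad \hat V=n\sum_iw_i^2\hat e_i^2 .$$

We seek conditions for
$$\sqrt n\,V^{-1/2}(\hat\theta-\theta_K)\to_dN(0,1), \tag{3}$$
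$$\sqrt n\,\hat V^{-1/2}(\hat\theta-\theta_K)\to_dN(0,1). \tag{4}$$
An undefined statistic is set to $\infty$. Hansen's centering $\theta-a(r_K)$ equals $\theta_K$, so (3) is the conclusion of his Theorems 6 and 7, and (4) is that of his Theorem 8.

## 3 Design Convergence Theory

Let $\bar v=a'Q^{-1}a$. The population and sample weights are $\psi_i=a'Q^{-1}x_i/\sqrt{\bar v}$ and $\hat\psi_i=nw_i/\sqrt{\bar v}$. Put $\omega_i=w_i^2/v$ and
$$R=\frac{nv}{\bar v},\qquad \ell=\sum_i\omega_ih_i,\qquad D=\frac1n\sum_i(\hat\psi_i-\psi_i)^2 .$$
If $v=\infty$, set $\ell=1$ and $D=\infty$.

**Assumption 1.**

1. $R\to_p1$.
2. $\ell\to_p0$.

Both parts follow from a single one-sided inequality.

**Theorem 1.**

1. If $R\le1+o_p(1)$, then $R\to_p1$, $D\to_p0$, and $\mathbb E\psi_i^21(\psi_i^2>\epsilon n)\to0$ for every $\epsilon>0$.
2. If $R\le1+o_p(1)$ when $R$ is computed from the first $\lfloor n/2\rfloor$ observations, then Assumption 1 holds.

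Given probability measures $\nu_n$, we say that a limit statement holds at *$\nu_n$-most* points if there are sets $\mathcal A_n$ with $\nu_n(\mathcal A_n)\to1$ such that it holds along every sequence of points chosen from these sets. Define the probability measure $dF_K=(\kappa/K)\,dF$.

**Theorem 2.** For $a=x(z)$, the following are equivalent.

1. Condition (2) holds.
2. Assumption 1 holds at $F_K$-most $z$.
3. Assumption 1.1 holds at $F_K$-most $z$.

Hansen's weakest condition for matrix convergence (his Theorem 1) is $\mathbb E\kappa_i1(\kappa_i>\epsilon n/\log2K)\to0$. Condition (2) removes the logarithm and divides by $K$. It implies $K/n\to0$, and is equivalent to it when $\kappa_i/K$ is uniformly integrable. By Markov's inequality it also holds if $\zeta_K^q=o(Kn^{q/2-1})$ for some $2<q<\infty$.

An exceptional set is unavoidable for general sieves. A histogram with one cell of probability $1/n$ can satisfy (2), yet that cell is empty with probability near $e^{-1}$.

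There is no exceptional set if $K/n\to0$ and $\|b'x_i\|_q\le C\|b'x_i\|_2$ for all $b$ and some $q>2$. To see this, write $\tilde Q=n^{-1}Q^{-1/2}X'XQ^{-1/2}$. Under these conditions Srivastava and Vershynin (2013, Theorem 1.5) show that $\mathbb E\lambda_{\min}(\tilde Q)\to1$. Since $\lambda_{\min}(\tilde Q)\le n^{-1}\sum\psi_i^2\to1$ in $L^1$, we get $R\le1/\lambda_{\min}(\tilde Q)\to_p1$. Theorem 1.2 then gives Assumption 1 for every $a$.

## 4 Assumptions

Let $\Sigma=\operatorname{diag}(\sigma_i^2+r_i^2)$, let $r=(r_1,\dots,r_n)'$, and set $B=\|P\Sigma P\|+\|Pr\|^2$.

**Assumption 2.**

1. $c\le V/\bar v<\infty$.
2. The variables $\psi_iu_i$ satisfy Lindeberg's condition.
3. $(D+\ell)B=o_p(1)$.

Under Assumption 1, part 3 holds whenever $B=O_p(1)$. Thus for a fixed model, Assumptions 1 and 2 require only $V>0$ and $\mathbb E\|x_i\|^2(1+u_i^2)<\infty$. The next result covers growing $B$.

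**Proposition 1.** Suppose $1/\lambda_{\min}(\tilde Q)=O_p(1)$ and $\|\kappa_i^{1/2}\|_q\le\zeta_K$ for some $2<q\le\infty$. Put $\tau=\zeta_K^2n^{2/q-1}$. Then Assumptions 1 and 2.3 hold if
$$\tau\big(1+\max_i\sigma_i^2\big)=o_p(1),\qquad n\tau^2\delta_K^2\to0. \tag{5}$$
The hypotheses of Hansen's Theorems 6–8 imply Assumptions 1 and 2.

We also use a conditional moment assumption.

**Assumption 3.** $\sigma_i^2\ge c$, and $\sup_{n,z}\mathbb E[e_i^21(|e_i|>b)\mid z_i=z]\to0$ as $b\to\infty$.

## 5 Distribution Theory

**Theorem 3.** Under Assumptions 1 and 2, (3) and (4) hold and $\hat V/V\to_p1$.

If $a$ has a fixed number of columns and the assumptions hold for every sequence of nonzero linear combinations of them, the multivariate versions of (3) and (4) hold as well. By Proposition 1, Theorem 3 therefore contains Hansen's theorems.

The next result shows that Assumption 1 is exact.

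**Theorem 4.** Let Assumption 3 hold.

1. If $R\to_p1$ and $\delta_K=0$, then (3) holds.
2. If $\ell\to_p0$ and $n\delta_K^2\to0$, then (4) holds.
3. Suppose $\delta_K=0$ and $e_i\sim N(0,1)$ is independent of $z_i$. Then (3) holds if and only if $R\to_p1$, and (4) holds if and only if $\ell\to_p0$.

We now turn to an arbitrary sieve. Write $\hat g(z)$ for $\hat\theta$ when $a=x(z)$.

**Theorem 5.** Suppose (2) and Assumption 3 hold, $K/\kappa_i=O_p(1)$, and $\delta_K^2=o(K/n)$. Then at $F$-most $z$, (4) holds and
$$\sqrt n\,\hat V^{-1/2}\big(\hat g(z)-g(z)\big)\to_dN(0,1).$$

The undersmoothing condition says only that integrated squared bias is small relative to $K/n$. No sup-norm approximation or Lebesgue constant is involved, and $X'X$ may be singular.

With a lower eigenvalue bound, the approximation error need not vanish at all.

**Theorem 6.** Suppose (2) holds, $1/\lambda_{\min}(\tilde Q)=O_p(1)$, $\mathbb Ex_ix_i'u_i^2\succeq cQ$, and
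$$\lim_{b\to\infty}\limsup_{n\to\infty}K^{-1}\mathbb E\big[\kappa_iu_i^21(|u_i|>b)\big]=0. \tag{6}$$
Let $\nu_n$ be distributions of $a$ with $\int aa'/(a'Q^{-1}a)\,d\nu_n\preceq CQ/K$. Then (3) and (4) hold for $\nu_n$-most $a$.

One may take $a=x(z)$ with $z\sim F_K$. If $Q$ has bounded condition number, one may instead draw $a$ uniformly from the coordinate vectors. Then all but $o(K)$ of the usual $t$-ratios, centered at the projection coefficients, are asymptotically standard normal.

**Example.** Let $z_i$ be uniform on $K+1$ cells, and let the regressors span the functions with mean zero. Take $g\equiv\delta_K$ and standard normal errors. Then $\kappa\equiv K$ and $\beta_K=0$. If $K=o(n)$ and $n\le\frac12K\log K$, some cell is empty wpa1, so $\hat g(z)$ is the unrestricted cell mean. The statistic in (4) is then shifted by $\delta_K\sqrt{n/K}\,(1+o_p(1))$ at every $z$. Hence the rate condition of Theorem 5 cannot be relaxed, and the eigenvalue condition of Theorem 6 cannot be dropped.

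## 6 Power Series

In this section $F$ does not depend on $n$, and $a=x(z_0)$ for a fixed $z_0$. Under Assumption 3 the conditional variance of $\hat g(z_0)$ is of order $v$, so we require $v\to_p0$ as well as $\ell\to_p0$. Given these, Theorem 4.2 yields (4) when $n\delta_K^2\to0$.

### 6.1 Polynomials

Let $x(z)=(1,z,\dots,z^{K-1})'$.

**Theorem 7.** Suppose $F$ is determined by its moments and, in a neighborhood of $z_0$, has a density bounded above and away from zero. Then $v+\ell\to_p0$ if and only if $K/n\to0$.

Moment determinacy holds whenever $\mathbb Ee^{c|z_i|}<\infty$. Nothing else is assumed away from $z_0$.

The main step is to show that the weights $\omega_i$ concentrate near $z_0$. For a fixed measure this property is known as Nevai's condition (Breuer, Last and Simon, 2010). Eichinger, Lukić and Simanek (2021) obtain kernel asymptotics for a fixed determinate measure from local hypotheses. Here the measure is empirical, and its number of atoms may be only slightly larger in order than the degree.

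**Corollary 1.** Let $z_i\sim N(0,1)$ and let Assumption 3 hold. Suppose $g$ is fixed, $g^{(s-1)}$ is locally absolutely continuous, and $\mathbb Eg^{(s)}(z_i)^2<\infty$ for an integer $s\ge2$. If $K=o(n)$ and $n=o(K^{s-1/2})$, then for every $z_0$,
$$\sqrt n\,\hat V^{-1/2}\big(\hat g(z_0)-g(z_0)\big)\to_dN(0,1).$$

The $k$th orthonormal Hermite polynomial has fourth moment at least $\binom{2k}k$. Condition (1) therefore forces $K=O(\log n)$, which is too small to remove the bias for general $g$ of finite smoothness.

### 6.2 Multivariate Polynomials

Let $x(z)$ consist of any set of monomials closed under taking divisors. Tensor products and total-degree bases are examples.

**Theorem 8.** Suppose $F$ is supported on $[-1,1]^d$ with a continuous, strictly positive density there, and $z_0$ is interior. If $K/n\to0$, then Assumption 1 holds and $v\to_p0$. Otherwise $v\not\to_p0$.

Here $1/(nv)$ is the empirical Christoffel function, which Vu, Bachoc and Pauwels (2019) control by matrix concentration. We instead combine Theorem 2 with affine comparison, a standard device for Christoffel functions (see Prymak, 2017).

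## 7 Design Convergence Proofs

In Sections 7 and 8 we change basis so that $Q=I$. When convenient we also scale $a$ so that $\|a\|=1$.

**Proof of Theorem 1.1.** Let $U=n^{-1}\sum\psi_i^2$, so that $\mathbb EU=1$. The definition of $v$ and the equation $X'w=a$ give
$$R\ge1/U,\qquad D=R-2+U. \tag{7}$$
Hence $U\ge1-o_p(1)$ and $\mathbb E|U-1|=2\mathbb E(1-U)_+\to0$. By (7), $R\to_p1$ and $D\to_p0$.

Put $\xi=\psi_1^2/n$. Since $(\mathbb Ee^{-\xi})^n=\mathbb Ee^{-U}\to e^{-1}$, we have $n\mathbb E(1-e^{-\xi})\to1=n\mathbb E\xi$. The last claim follows because $\xi-1+e^{-\xi}$ is nonnegative, and is at least a constant multiple of $\xi$ on $\{\xi>\epsilon\}$. ∎

**Proof of Theorem 1.2.** Let $m=\lfloor n/2\rfloor$, and use superscripts for two disjoint subsamples of size $m$. Since $1/v=\inf\{\|Xb\|^2:a'b=1\}$, we have $1/v\ge1/v^{(1)}+1/v^{(2)}$. Thus part 1 applies to the full sample as well as to each half.

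Let $s_i=1$ on the first half, $s_i=-1$ on the second, and $s_i=0$ on any remaining observation. Put $f=(s_i\psi_i)_{i\le n}$. The vector $(\hat\psi^{(1)},-\hat\psi^{(2)},0)$ is orthogonal to the columns of $X$, so
$$\|Pf\|^2\le m(D^{(1)}+D^{(2)})=o_p(n).$$
Also $\|Pf\|^2/n\le U$, which is uniformly integrable. Hence $\mathbb E\|Pf\|^2=o(n)$.

Set $\alpha=\mathbb Eh_1\psi_1^2$ and $\gamma=\mathbb EP_{12}\psi_1\psi_2$. By exchangeability, $\mathbb E\|Pf\|^2=2m(\alpha-\gamma)$. Since $P\psi=\psi$, we also have $\alpha+(n-1)\gamma=1$, so $\gamma\le1/(n-1)$. Therefore $\alpha\to0$. Finally,
$$R\ell=n^{-1}\sum h_i\hat\psi_i^2\le2D+2n^{-1}\sum h_i\psi_i^2\to_p0.\qquad∎$$

For statements about most points, we draw the point at random, independently of the sample. A variable $Y_n$ tends to zero in probability under the joint law if and only if it does so at most points. This follows from Markov's inequality applied to the conditional mean of $\min(|Y_n|,1)$. Countably many such statements can be combined by a diagonal argument.

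Let $z_0$ be an additional draw, take $a=x_0=x(z_0)$, and let $H$ be the projection matrix for observations $0,\dots,n$. If $v=\infty$, then $H_{00}=1$. Otherwise the residual space gains the single orthogonal direction $(1,-w')'$, so
$$I-H=\begin{pmatrix}0&0\\0&I-P\end{pmatrix}+\frac1{1+v}\begin{pmatrix}1\\-w\end{pmatrix}\begin{pmatrix}1\\-w\end{pmatrix}'. \tag{8}$$
In either case $H_{00}=1/(1+1/v)$. When $z_0\sim F$, exchangeability gives
$$\mathbb EH_{00}\le K/(n+1). \tag{9}$$

**Proof of Theorem 2.** Use $\mathbb P_K$ and $\mathbb E_K$ when $z_0\sim F_K$. Condition (2) says exactly that $\kappa_0/n\to0$ in $\mathbb P_K$-probability.

Assume (2), and set $S=nH_{00}/\kappa_0$. By (9), $\mathbb E_KS\le1$. By (7),
$$1/S=1/R+\kappa_0/n\le U+\kappa_0/n,$$
and $\mathbb E(U\mid z_0)=1$. With $A=\{\kappa_0\le\epsilon n\}$, it follows that
$$\mathbb E_K\big[(S+1/S-2)1_A\big]\le1+(1+\epsilon)\mathbb P_K(A)-2\mathbb P_K(A)\le\epsilon+\mathbb P_K(A^c).$$
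Since $S+1/S-2=(S-1)^2/S$, we get $S\to1$, and hence $R\to1$, in $\mathbb P_K$-probability. Condition (2) is unchanged when $n$ is replaced by $\lfloor n/2\rfloor$. Theorem 1.2 therefore gives statement 2, which implies statement 3.

Now assume statement 3. Then $D\to0$ in $\mathbb P_K$-probability by Theorem 1.1. Let $\rho$ be the spectral measure of $\tilde Q$ at the unit vector $x_0/\sqrt{\kappa_0}$, and set $t=x_0'(\tilde Q+I)^{-1}x_0/\kappa_0\in[0,1]$. By Jensen's inequality and (7),
$$(t-\tfrac12)^2\le\int\frac{(\lambda-1)^2}{\lambda}\,d\rho(\lambda)=D.$$
With $G=\sum_{i=0}^nx_ix_i'$, we have
$$\sum_{i=0}^nx_i'(G+nI)^{-1}x_i=K-n\operatorname{tr}(G+nI)^{-1}\ge K-\operatorname{tr}(\tilde Q+I)^{-1}.$$
Take expectations, using exchangeability and the Sherman–Morrison formula on the left. This gives
$$\frac{n+1}n\,\mathbb E_K\frac t{1+t\kappa_0/n}\ge1-\mathbb E_Kt.$$
Since $t\to1/2$, this forces $\kappa_0/n\to0$ in $\mathbb P_K$-probability. ∎

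**Proof of Proposition 1.** Markov's inequality gives $\mathbb E\kappa_i1(\kappa_i>n\tau)\le\tau$. Let $f_i=f(z_i)$ be square integrable. Split according to whether $\kappa_i\le n\tau$, using the variance for the first part and Cauchy–Schwarz for the second. This yields
$$\mathbb E\Big\|n^{-1}\sum x_if_i-\mathbb Ex_if_i\Big\|\le3\sqrt\tau\,\|f_i\|_2 .$$
Taking $f_i=\psi_i$ gives $U-1=O_p(\sqrt\tau)$ and $D=\|\tilde Q^{-1/2}(\tilde Qa-a)\|^2=O_p(\tau)$. Taking $f_i=r_i$ gives $\|Pr\|^2=O_p(n\tau\delta_K^2)$.

Since $\max\kappa_i=O_p(n\tau)$, we have $\ell\le\max h_i=O_p(\tau)$. Also $\|P\Sigma P\|\le\max\sigma_i^2+\sum h_ir_i^2$. Hence $B\le\max\sigma_i^2+O_p(n\tau\delta_K^2)$, and the first claim follows from (5) and (7).

Under Hansen's hypotheses, his Theorem 4 gives $\|\tilde Q-I\|\to_p0$, his equation (34) is our Assumption 2.2, and his Assumption 2.6 gives the lower bound in our 2.1. It remains to check (5). We use his rate conditions in the form in which they enter his proofs.

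Condition (1) gives $\tau\to0$. Under his Assumption 3, $\sigma_i^2$ is bounded. Under his Assumption 2, $\|e_i\|_t\le C$ and $\zeta_K^{2\lambda_1/(\lambda_1-2)}=o(n)$, where $1/\lambda_1=1/q+1/t$. These give $\max\sigma_i^2=O_p(n^{2/t})$ and $\tau n^{2/t}\to0$. Finally, his Assumption 2.5 is $\zeta_K^4\delta_K^2(n^{-1}\log2K)^{1-4/q}\to0$, with an approximation error no smaller than ours. This gives $n\tau^2\delta_K^2\to0$. ∎

## 8 Proofs of Theorems 3–6

Let $Z=(z_1,\dots,z_n)$ and $\Delta_i=\hat\psi_i-\psi_i$. Define
$$T_1=\frac1n\Big(\sum\Delta_iu_i\Big)^2,\qquad T_2=\frac1n\sum\Delta_i^2u_i^2,\qquad T_3=\frac1n\sum\hat\psi_i^2(Pu)_i^2 .$$

**Lemma 1.** Under Assumptions 2.1 and 2.2, $T_1\to_p0$ implies (3). If also $T_2+T_3\to_p0$, then $\hat V/V\to_p1$ and (4) holds.

**Proof.** Take $\|a\|=1$. Lindeberg's condition gives $(nV)^{-1/2}\sum\psi_iu_i\to_dN(0,1)$ and $(nV)^{-1}\sum\psi_i^2u_i^2\to_p1$. Now use
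$$\sqrt n(\hat\theta-\theta_K)=n^{-1/2}\sum(\psi_i+\Delta_i)u_i,\qquad \hat\psi_i\hat e_i=\psi_iu_i+\Delta_iu_i-\hat\psi_i(Pu)_i,$$
together with $\hat V=n^{-1}\sum\hat\psi_i^2\hat e_i^2$, $V\ge c$ and the triangle inequality. ∎

**Proof of Theorem 3.** For any $Z$-measurable $f$ in the column space of $X$,
$$\mathbb E[(f'u)^2\mid Z]\le B\|f\|^2,\qquad \mathbb E\Big[\sum f_i^2u_i^2\,\Big|\, Z\Big]\le B\|f\|^2 .$$
Apply this to $\Delta$, and to the $i$th column of $P$, whose squared length is $h_i$. Then
$$\mathbb E(T_1+T_2+T_3\mid Z)\le(2D+R\ell)B=o_p(1).$$
The conditional Markov inequality and Lemma 1 finish the scalar case.

In the vector case, the Cramér–Wold device gives (3). Polarization gives $MM'\to_pI$ for $M=V^{-1/2}\hat V^{1/2}$. The eigenvalues of $M$ are real and nonnegative, and the only orthogonal matrix with this property is $I$. By compactness $M\to_pI$, which gives (4). ∎

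**Lemma 2.** Suppose Assumption 3 holds, $\ell\to_p0$ and $\sum\omega_i((I-P)r)_i^2\to_p0$. Then $\sqrt n\,\hat V^{-1/2}w'e\to_dN(0,1)$ and $\hat V\ge(c+o_p(1))nv$.

**Proof.** Since $w=Pw$, we have $\omega_i\le h_i$, so $\max\omega_i^2\le\ell\to_p0$. Condition on $Z$. By Assumption 3, Lindeberg's theorem applies to $w'e/(v\sum\omega_i\sigma_i^2)^{1/2}$, and truncation gives $\sum\omega_i(e_i^2-\sigma_i^2)\to_p0$. Next, $\hat e=e-Pe+(I-P)r$ and $\mathbb E[\sum\omega_i(Pe)_i^2\mid Z]\le C\ell$. Hence $\hat V/(nv)=\sum\omega_i\sigma_i^2+o_p(1)$. ∎

**Proof of Theorem 4.** For part 1, $\mathbb E(T_1\mid Z)\le CD\to_p0$. Splitting at $|e_i|=b$ and using Theorem 1.1 gives Lindeberg's condition for $\psi_ie_i$. Lemma 1 then applies.

For part 2, $\|r\|\to_p0$ and $|w'r|\le\sqrt v\,\|r\|$, so Lemma 2 applies.

For part 3, only necessity remains. Either limit implies $v<\infty$ wpa1. On that event the two statistics are $N\sqrt R$ and $N/\sqrt W$, where $W=\sum\omega_i\hat e_i^2$ and $N\sim N(0,1)$ is independent of $(R,W)$. If $S_n$ is nonnegative and independent of $N$, then $NS_n\to_dN(0,1)$ forces $S_n\to_p1$. To see this, take logarithms of absolute values and divide by the characteristic function of $\log|N|$, which is nonzero near the origin.

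Thus (3) implies $R\to_p1$, and (4) implies $W\to_p1$. Since $\mathbb E(W\mid Z)=1-\ell$, Fatou's lemma in the latter case gives $\mathbb E\ell\to0$. ∎

**Proof of Theorem 5.** For any set $A$ and any $b>0$, $F(A)\le\mathbb P(\kappa_i<K/b)+bF_K(A)$. By Theorem 2, Assumption 1 therefore holds at $F$-most points. Draw $z_0\sim F$. Then $\delta_K^2=o_p(v)$, and $v\to_p0$ by (9).

Let $\bar r=(I-H)(r_0,\dots,r_n)'$. Exchangeability and $H^2=H$ give
$$\mathbb E\bar r_0^2\le\delta_K^2,\qquad \mathbb E\sum_{i=0}^nH_{0i}^2\bar r_i^2=\frac1{n+1}\mathbb E\sum_{i=0}^nH_{ii}\bar r_i^2\le\delta_K^2 .$$
By (8),
$$w_i=(1+v)H_{0i},\qquad r_0-w'r=(1+v)\bar r_0,\qquad ((I-P)r)_i=\bar r_i+w_i\bar r_0.$$
Therefore $r_0^2$, $(r_0-w'r)^2$ and $\sum w_i^2((I-P)r)_i^2$ are all $O_p(\delta_K^2)=o_p(v)$. Both claims follow from Lemma 2, because $\hat\theta-\theta_K=w'e+w'r$ and $g(z_0)=\theta_K+r_0$. ∎

**Proof of Theorem 6.** Normalize $\|a\|=1$, so that $\int(a'f)^2d\nu_n\le C\|f\|^2/K$ for every $f$. Since $\psi_i^2\le\kappa_i$,
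$$\int\mathbb E\big[\psi_i^2u_i^21(\psi_i^2u_i^2>\epsilon n)\big]d\nu_n\le \frac CK\,\mathbb E\big[\kappa_iu_i^21(\kappa_iu_i^2>\epsilon n)\big]\to0$$
by (2) and (6). Thus Assumptions 2.1 and 2.2 hold for most $a$. By Lemma 1 it suffices to show $\int T_j\,d\nu_n\to_p0$ for $j=1,2,3$.

Choose $\epsilon_n\to0$ so slowly that $A_i=1(\kappa_i\le\epsilon_nn)$ satisfies $\mathbb E\kappa_i(1-A_i)=o(K)$. Set $Q_1=n^{-1}\sum A_ix_ix_i'$ and $Q_2=\tilde Q-Q_1$. Fix $b$. Let $M_i$ and $\eta_i$ be the centered versions of $A_ix_ix_i'$ and $A_ix_iu_i1(|u_i|\le b)$. Then
$$\|M_i\|\le\epsilon_nn,\qquad \mathbb EM_i^2\preceq\epsilon_nnI,\qquad \mathbb E\eta_i\eta_i'\preceq b^2I.$$
Put $\xi=n^{-1/2}\sum x_iu_i$, $\xi_b=n^{-1/2}\sum\eta_i$ and $\gamma=\tilde Q^{-1}\xi$. By (6), $\mathbb E\|\xi\|^2=O(K)$ and
$$\lim_{b\to\infty}\limsup_nK^{-1}\mathbb E\|\xi-\xi_b\|^2=0. \tag{10}$$

When $A_i=0$, $\eta_i$ is a constant vector of length at most $b$. Hence
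$$\mathbb E\xi_b'Q_2\xi_b\le b^2\mathbb E\kappa_i(1-A_i)=o(K).$$
Similarly, $\mathbb E\|(I-\mathbb EQ_1)\xi_b\|^2\le b^2\operatorname{tr}\mathbb EQ_2=o(K)$.

Next write $(Q_1-\mathbb EQ_1)\xi_b=n^{-3/2}\sum_{i,j}M_i\eta_j$. The off-diagonal part has second moment at most $2n^{-1}\mathbb E\|M_1\eta_2\|^2\le2b^2\epsilon_nK$. The diagonal part has second moment at most
$$n^{-2}\mathbb E\|M_1\eta_1\|^2+n^{-1}\|\mathbb EM_1^2\|\,\mathbb E\|\eta_1\|^2\le b^2(\epsilon_n^2+\epsilon_n)K.$$
Thus $\|(I-Q_1)\xi_b\|^2=o_p(K)$. Because $Q_2\preceq\tilde Q$,
$$\|\tilde Q^{1/2}(\gamma-\xi_b)\|\le\|\tilde Q^{-1}\|^{1/2}\big(\|\xi-\xi_b\|+\|(I-Q_1)\xi_b\|\big)+(\xi_b'Q_2\xi_b)^{1/2}.$$
Let $n\to\infty$ and then $b\to\infty$. With (10), this gives
$$\|\gamma-\xi\|^2=o_p(K),\qquad\gamma'Q_2\gamma=o_p(K).$$

The first bound handles $T_1=(a'(\gamma-\xi))^2$. For $T_3$, note that $(Pu)_i=x_i'\gamma/\sqrt n$, and that $h_i\le\epsilon_n\|\tilde Q^{-1}\|$ when $A_i=1$. Hence
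$$\int T_3\,d\nu_n\le\frac CK\|\tilde Q^{-1}\|\sum h_i(Pu)_i^2\le\frac{O_p(1)}K\big(\epsilon_n\|\xi\|^2+\gamma'Q_2\gamma\big)\to_p0 .$$
For $T_2$, splitting at $|u_i|=b$ gives
$$\int T_2\,d\nu_n\le\frac{O_p(1)}K\Big(b^2\operatorname{tr}|\tilde Q-I|+\frac1n\sum\kappa_iu_i^21(|u_i|>b)\Big),$$
where the $O_p(1)$ factor does not depend on $b$. Finally, $\mathbb E\operatorname{tr}|\tilde Q-I|\le K\sqrt{\epsilon_n}+2\operatorname{tr}\mathbb EQ_2=o(K)$, and (6) handles the second term. ∎

## 9 Proofs for Power Series

Write $v_m(s)$ for $v$ computed from $m$ observations with $a=x(s)$, and set $H_m(s)=1/(1+1/v_m(s))$. Both decrease when observations are added.

For a finite positive measure $\sigma$ with finite support, let $\mathcal C\sigma(s)=\int(t-s)^{-1}d\sigma(t)$. We use Boole's identity (see Loomis, 1946): for $y>0$, the set $\{s\in\mathbb R:|\mathcal C\sigma(s)|>y\}$ has length $2\sigma(\mathbb R)/y$.

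**Proof of Theorem 7.** After an affine change of variable, $z_0=0$ and the density lies in $[c_0,C]$ on $[-3,3]$. Then $\int\min(1,T^2/t^2)\,dF\le CT$ for all $T>0$. Let $\mu$ be the empirical distribution. By Chebyshev's inequality, if $nT\to\infty$ then
$$\int\min(1,T^2/t^2)\,d\mu\le CT\quad\text{wpa1}. \tag{11}$$

For $L>0$ and odd $j$, let $n_L=\#\{i:|z_i|>L\}$ and
$$f(t)=\frac{\sin(j\arcsin(t/L))}{jt/L}\prod_{|z_i|>L}\Big(1-\frac{t^2}{z_i^2}\Big).$$
This extends to a polynomial of degree $j-1+2n_L$ with $f(0)=1$. It satisfies
$$f(z_i)^2\le\min\Big(1,\frac{L^2}{j^2z_i^2}\Big),\qquad f(t)\ge\frac2\pi\Big(1-\frac{n_L}{j^2}\Big)\ \text{ for }|t|\le L/j. \tag{12}$$

*Necessity.* Suppose $K\ge cn$ along a subsequence. Fix $L$ with $\mathbb P(|z_i|>L)<c/8$ and take $j\sim cn/2$. Then wpa1 $\deg f<K$, so $1/v\le\sum f(z_i)^2=O_p(nL/j)=O_p(1)$.

*Sufficiency.* Put $\Lambda=n/K\to\infty$ and $W=\min(1,\Lambda/K)$, so that $nW=\min(n,\Lambda^2)\to\infty$. The case of fixed $K$ follows from the law of large numbers and Theorem 1.2. Passing to subsequences, we may assume that $K\to\infty$ and that either $K\le\sqrt n$ throughout or $K>\sqrt n$ throughout.

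We work on the event that $\mu$ has more than $K$ atoms, which holds wpa1. Let $\omega$ be the probability measure placing mass $\omega_i$ at $z_i$. Then
$$\ell\le\max_{|z_i|\le W}h_i+\omega(|t|>W). \tag{13}$$

*Step 1: local leverages.* Let $s,t\in[-1,1]$. The law $F$ dominates $2c_0$ times the uniform law on $[s-t-1,s-t+1]$. A sample of size $m$ therefore contains a uniform sample from this interval of size $m'\sim\mathrm{Bin}(m,2c_0)$. Discard the other observations and translate. This bounds $\mathbb EH_m(s)$ by the expected leverage of the point $t$ when added to $m'$ uniform draws on $[-1,1]$. Average over $t$ and use (9) to obtain
$$\mathbb EH_m(s)\le\mathbb E\frac K{m'+1}\le\frac K{2c_0(m+1)},\qquad|s|\le1. \tag{14}$$
In particular $v\to_p0$.

Split the observations other than $i$ into three nearly equal groups. If $h_i>\epsilon$, the leverage of $z_i$ relative to each group exceeds $\epsilon$. By (14), $\mathbb P(h_i>\epsilon\mid z_i)\le C(\epsilon\Lambda)^{-3}$ when $|z_i|\le1$. So the first term in (13) exceeds $\epsilon$ with probability at most $CnW(\epsilon\Lambda)^{-3}\to0$.

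*Step 2: quadrature.* Let $p(t)=x(t)'(X'X)^{-1}x(0)/v$, so that $d\omega=nv\,p^2d\mu$. Since $X'w=x(0)$, the polynomial $tp(t)$ is $\mu$-orthogonal to all polynomials of degree at most $K-2$. It therefore changes sign at least $K-1$ times. Its degree is at most $K$, so its zeros are real and simple.

Let $\mu^*$ be the interpolatory quadrature rule for $\mu$ on these zeros. Division by $tp(t)$ shows that the rule is exact up to degree $\deg p+K-1\ge\max(2\deg p,2K-3)$. Applying it to squared Lagrange polynomials shows that its weights are positive. Applying it to $(tp(t)^2-sp(s)^2)/(t-s)$ gives, for $s$ outside a finite set,
$$\Phi(s):=\int\frac t{t-s}\,d\omega(t)=nv\,s\,p(s)^2\big(\mathcal C\mu(s)-\mathcal C\mu^*(s)\big). \tag{15}$$

*Step 3: local mass of $\mu^*$.* We claim that for each fixed $\gamma\in(0,1]$,
$$\mu^*([-\gamma W,\gamma W])\le C\gamma W\quad\text{wpa1}, \tag{16}$$
with $C$ independent of $\gamma$.

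If $K\le\sqrt n$, then $W=1$. Each moment of $\mu^*$ eventually equals that of $\mu$, and so converges almost surely to that of $F$. By determinacy $\mu^*\to F$ weakly, which gives (16).

If $K>\sqrt n$, take $L=\sqrt\Lambda$. Then $n_L=o_p(K)$ because $\mathbb Ez_i^2<\infty$. Let $j$ be the largest odd integer not exceeding $L/(\gamma W)=K/(\gamma\sqrt\Lambda)$. Then $j=o(K)$ and eventually $j^2\ge K/2$. By (12), wpa1 $\deg f\le K-2$ and $f\ge1/2$ on $[-\gamma W,\gamma W]$. The left side of (16) is then at most $4\int f^2d\mu^*=4\int f^2d\mu$. Now (11) and (12) prove the claim.

*Step 4: an out-of-sample bound.* Define $d\tilde\omega(s)=nv(1-H_n(s))^2p(s)^2\,dF(s)$. An additional observation at $s$ receives least squares weight $(1-H_n(s))vp(s)$, and adding it does not increase $v$. Its share of the sum of squared weights is thus at least $v(1-H_n(s))^2p(s)^2$. By exchangeability the expected share is at most $1/(n+1)$. Hence $\mathbb E\tilde\omega(\mathbb R)\le1$.

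*Step 5: each annulus controls the tail.* Fix $\eta\in(0,1/4]$ and an integer $k\ge1$. Set $T=\eta^{2k-1}W$ and $A_k=\{\eta T<|t|\le T/\eta\}$. The constants below do not depend on $\eta$ or $k$.

Let $\sigma_1$ be the restriction of $\omega$ to $A_k$, and let $\sigma_2,\sigma_3$ be the restrictions of $\mu,\mu^*$ to $[-4T,4T]$. By Boole's identity, all $s\in[T,2T]$ outside a set of length at most $T/4$ satisfy
$$|\mathcal C\sigma_l(\pm s)|\le24\,\sigma_l(\mathbb R)/T,\qquad l=1,2,3. \tag{17}$$

Fix such an $s$. The ratio $t/(t\mp s)$ is at least $1/2$ for $|t|>T/\eta$, and at least $-2\eta$ for $|t|\le\eta T$. On $A_k$, write it as $1\pm s/(t\mp s)$ and use (17). Since $T/\eta\le W$,
$$\Phi(\pm s)\ge\phi:=\tfrac12\omega(|t|>W)-2\eta-48\,\omega(A_k).$$

Using (15) at $s$ and at $-s$,
$$\frac{\Phi(s)}{nv\,s\,p(s)^2}+\frac{\Phi(-s)}{nv\,s\,p(-s)^2}=\int\frac{2s}{t^2-s^2}\,d(\mu-\mu^*)(t).$$
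By (11), (16) and (17), the region $|t|\le4T$ contributes at most $C$ to the right side, wpa1. On $|t|>4T$ the integrand lies between $0$ and $6T/t^2$. There we may discard $\mu^*$, and (11) again gives the bound $C$. Consequently
$$\phi\le CT\,nv\,p(s)^2,$$
an inequality that is trivial when $\phi\le0$.

By (14), wpa1 $H_n(s)\le1/2$ outside a subset of $[T,2T]$ of length at most $T/4$. Integrate the last display over the remaining values of $s$, which have total length at least $T/2$. This gives $\phi\le C\tilde\omega(A_k)$, so wpa1
$$\omega(|t|>W)\le4\eta+C\big(\omega(A_k)+\tilde\omega(A_k)\big).$$

The sets $A_1,\dots,A_J$ are disjoint. Averaging over them gives $\omega(|t|>W)\le4\eta+C(1+\tilde\omega(\mathbb R))/J$ wpa1. Since $\eta$ and $J$ are arbitrary, Step 4 shows that the second term in (13) is $o_p(1)$. ∎

**Proof of Corollary 1.** The orthonormal Hermite coefficients of $g$ satisfy $\sum j^sc_j^2<\infty$. Thus $\delta_K^2=O(K^{-s})$, and the derivative of $r$ satisfies $\|r^{(1)}(z_i)\|_2^2=O(K^{1-s})$. The Sobolev inequality on $[z_0-1,z_0+1]$ gives
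$$r(z_0)^2\le C\delta_K\big(\delta_K+\|r^{(1)}(z_i)\|_2\big)=O(K^{1/2-s})=o(1/n).$$
Since the regression has an intercept, $v\ge1/n$. The result follows from Theorem 7, Theorem 4.2 and the lower bound on $\hat V$ in Lemma 2. ∎

**Proof of Theorem 8.** Let $\Omega=[-1,1]^d$. The span of the regressors has a basis of products of Legendre polynomials. Squared orthonormal Legendre polynomials are bounded by $C(1-t^2)^{-1/2}$ (Szegő, 1975, Theorem 7.3.3). Since the density is bounded away from zero,
$$\kappa(z)\le CK\prod_{j\le d}(1-z_j^2)^{-1/2}. \tag{18}$$
Thus $\kappa_i/K$ is uniformly integrable.

Suppose $\varphi(z)=s+\gamma(z-t)$, with $\gamma>0$, maps $\Omega$ into itself and $F\ge\rho\,F\circ\varphi^{-1}$. The span is invariant under composition with $\varphi$, and $\varphi(t)=s$. Since $\kappa(s)$ is the supremum of $p(s)^2/\int p^2dF$ over the span,
$$\kappa(s)\le\kappa(t)/\rho. \tag{19}$$
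Moreover, the sample contains $\mathrm{Bin}(n,\rho)$ draws from $F\circ\varphi^{-1}$. For fixed $\rho'<\rho$ there is therefore a coupling in which
$$v_n(s)\le v_{\lfloor\rho'n\rfloor}(t)\quad\text{wpa1}. \tag{20}$$

By (18) and $\mathbb E\kappa_i=K$, a fixed compact subset of the interior contains, for each $n$, a point $s$ with $\kappa(s)\ge K/2$. Applying (19) with a small fixed $\gamma$ gives $\kappa\ge cK$ on all of $\Omega$. By (7), $v\ge cK/(nU)$, so $v\to_p0$ requires $K/n\to0$.

Now suppose $K/n\to0$, and fix $0<\rho'<\rho<1$. By convexity and uniform continuity, there are $\gamma<1$ and a ball $O$ around $z_0$ such that the conditions on $\varphi$ hold for all $s,t\in O$. Since $F_K(O)$ is bounded away from zero, Theorem 2 provides points $t_n\in O$ with $mv_m(t_n)/\kappa(t_n)\to_p1$, where $m=\lfloor\rho'n\rfloor$. By (19), $\kappa(t_n)\le\kappa(z_0)/\rho$. Then (20) gives $R\le1/(\rho\rho')+o_p(1)$.

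Letting $\rho,\rho'\uparrow1$ shows that $R\le1+o_p(1)$. The same argument applies to a half sample, so Theorem 1.2 gives Assumption 1. Finally, $v=O_p(K/n)$ by (18). ∎
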